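# A Short Proof of Juba's Compression Bound for Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Juba's theorem that hypotheses for $n$ tasks generalize when their joint Kolmogorov complexity is small. No concentration inequality is assumed: the tail bound we need comes from a difference of squares and one use of the arithmetic–geometric mean inequality. The proof divides Juba's leading constant by 32 and needs no lower bound on the number of tasks.

## 1. Introduction

Related learning problems can often be solved together from fewer examples than they require separately (Caruana, 1997; Baxter, 2000). Description length suggests why. Suppose that each of $n$ hypotheses consists of a common $b$-bit subroutine and $r$ bits of its own. One hypothesis takes about $b+r$ bits to write down, whereas the whole collection takes only about $b/n+r$ bits per task.

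Juba (2006, Theorem 3) turned this saving into a guarantee. For fixed accuracy and confidence, $O(1+K/n)$ examples per task suffice, where $K$ is the joint Kolmogorov complexity of the learned hypotheses. He shows that $K$ concentrates around an entropy, using the Asymptotic Equipartition Property and the Coding Theorem, and then applies Baxter's symmetrization lemmas.

A much shorter route is known. It descends from the Occam argument of Blumer et al. (1987): bound the chance that one hypothesis looks misleadingly good, and sum over short descriptions. Shalev-Shwartz and Ben-David (2014, Theorem 7.7) do this for bounded losses using the inequalities of Hoeffding and Kraft. Zakerinia et al. (2025) give a multitask version, which implies Juba's theorem when shortest programs are taken as codewords. For a fixed length budget, counting can replace Kraft's inequality, as in Bertran et al. (2026, Section 3). This is the simplest earlier route we know, and nearly all of its work lies inside the inequality of Hoeffding (1963).

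That inequality and its variants have many proofs (Mulzer, 2018; Kuszmaul, 2025). Closest to our argument is the betting method of Ville (1939) and Shafer and Vovk (2001), applied to generalization by Jang et al. (2023). It forms a product with mean one, takes logarithms, and uses a second-order estimate of $\ln(1+t)$ to show that the product is large on misleading samples.

We keep the counting argument and the mean-one product, and remove the second-order estimate. Multiplying each factor $1+u$ by its conjugate $1-u$ shows, in one line of algebra, that a fixed tuple of hypotheses is misleading with probability at most $(1-\varepsilon^2)^{mn}$. Juba's theorem then follows just as the original Occam bound follows from $(1-\varepsilon)^m$.

## 2. Preliminaries

We follow Juba's notation: $\lg$ and $\ln$ are the binary and natural logarithms, $\vec h$ is a tuple, and $[z]$ is a matrix. Throughout, $\varepsilon>0$ and $0<\delta<1$.

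### 2.1. Multitask Learning

Let $\vec P=(P_1,\ldots,P_n)$ be distributions on a finite set $Z=X\times Y$. Let $\mathcal H$ be a set of functions $X\to Y$, and let $l:Y\times Y\to[0,1]$ be a loss. An $(n,m)$-sample $[z]$ is an $n\times m$ matrix of independent entries, where $z_{ij}=(x_{ij},y_{ij})$ has distribution $P_i$.

For a fixed $\vec h\in\mathcal H^n$, the $mn$ losses $\ell_{ij}=l(h_i(x_{ij}),y_{ij})$ are independent. The empirical and true average errors are

$$
\hat{\mathrm{er}}_{[z]}(\vec h)=\frac1{mn}\sum_{i,j}\ell_{ij},
\qquad
\mathrm{er}_{\vec P}(\vec h)=\frac1{mn}\sum_{i,j}\mathbb E\,\ell_{ij}.
$$

### 2.2. Elementary Inequalities

Besides the union bound, we use three facts.

- $1+t\le e^t$ for all real $t$.
- *AM–GM:* if $k$ positive numbers have average at most $A$, their product is at most $A^k$. (Multiply the inequalities $x/A\le e^{x/A-1}$.)
- *Markov:* if $W\ge0$ and $b>0$, then $\Pr[W\ge b]\le \mathbb E W/b$. (Take expectations in $b\,\mathbf 1_{W\ge b}\le W$.)

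### 2.3. Kolmogorov Complexity

**Definition 1 (Description length).** *A* decoder *is a partial map $D$ from binary strings to tuples of hypotheses, fixed before the sample is drawn. We write $K(\vec h)$ for the length of a shortest $p$ with $D(p)=\vec h$, or $\infty$ if there is none.*

Prefix Kolmogorov complexity is the case in which $D$ runs a universal prefix machine and reads its output as a tuple. For any decoder and any real $L$, there are at most $2^{L+1}$ strings of length at most $L$. Hence at most $2^{L+1}$ tuples have $K(\vec h)\le L$.

## 3. Multitask Sample Complexity Bounds

### 3.1. Juba's Bound

Let $M_1,\ldots,M_n:Z^m\to\mathcal H$ be deterministic learning algorithms. Write $\vec M([z])$ for the tuple obtained by running $M_i$ on row $i$, and $\vec Q_m$ for the distribution of this tuple. In the statement below, $K$ is prefix complexity, $K(\vec Q_m)$ is the complexity of that distribution, and $c$ is the constant of the Coding Theorem. About the last two quantities we need only that they are nonnegative.

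**Theorem 1 (Juba, 2006, Theorem 3).** *Let $P_1,\ldots,P_n$ be computable, and let $n\ge 8192\ln^2|Z|/(\varepsilon^4\delta)$. With probability at least $1-\delta$ over the $(n,m)$-sample $[z]$, if*

$$
m\ge\max\left\{\frac{32\ln2}{\varepsilon^2n}\Big(\lg\tfrac2\delta+K(\vec M([z]))+2\max\{\lg\tfrac4\delta,K(\vec Q_m)\}+2c+3\Big),\ \frac{16}{\varepsilon^2}\right\},
\tag{1}
$$

*then every $\vec h\in\mathcal H^n$ with $K(\vec h)\le K(\vec M([z]))$ satisfies $\mathrm{er}_{\vec P}(\vec h)\le\hat{\mathrm{er}}_{[z]}(\vec h)+\varepsilon$.*

Condition (1) depends on the sample, so we have written it inside the probability statement.

### 3.2. Kolmogorov Complexity Bounds

We begin with a single tuple.

**Lemma 1.** *For fixed $\vec h\in\mathcal H^n$ and $0<\varepsilon<1$,*

$$
\Pr\big[\mathrm{er}_{\vec P}(\vec h)\ge\hat{\mathrm{er}}_{[z]}(\vec h)+\varepsilon\big]\le(1-\varepsilon^2)^{mn}.
$$

*Proof.* Put $u_{ij}=\varepsilon(1-2\ell_{ij})\in[-\varepsilon,\varepsilon]$ and

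$$
W=\prod_{i,j}\frac{1+u_{ij}}{1+\mathbb E u_{ij}}.
$$

The factors are positive and independent with mean one, so $\mathbb EW=1$.

On the event in question, the $2mn$ positive numbers $1+\mathbb Eu_{ij}$ and $1-u_{ij}$ have average

$$
1-\varepsilon\big(\mathrm{er}_{\vec P}(\vec h)-\hat{\mathrm{er}}_{[z]}(\vec h)\big)\le1-\varepsilon^2 .
$$

Using $u_{ij}^2\le\varepsilon^2$ on the left and AM–GM on the right, we get

$$
(1-\varepsilon^2)^{mn}\le\prod_{i,j}(1+u_{ij})(1-u_{ij})
=W\prod_{i,j}(1+\mathbb Eu_{ij})(1-u_{ij})
\le W\,(1-\varepsilon^2)^{2mn}.
$$

So the event forces $W\ge(1-\varepsilon^2)^{-mn}$, and Markov's inequality gives the claim. □

Counting descriptions makes the bound uniform.

**Theorem 2.** *For any decoder, with probability at least $1-\delta$, every $\vec h\in\mathcal H^n$ such that*

$$
m\ge\frac{\ln2}{\varepsilon^2n}\Big(\lg\tfrac2\delta+K(\vec h)\Big)
\tag{2}
$$

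*satisfies $\mathrm{er}_{\vec P}(\vec h)\le\hat{\mathrm{er}}_{[z]}(\vec h)+\varepsilon$.*

*Proof.* Errors lie in $[0,1]$, so we may assume $\varepsilon<1$. Condition (2) says that $K(\vec h)\le L$, where $L=\varepsilon^2mn/\ln2-\lg(2/\delta)$. It therefore defines a set of at most $2^{L+1}=\delta e^{\varepsilon^2mn}$ tuples, and this set does not depend on the sample. By Lemma 1, the probability that any of them fails is at most $\delta e^{\varepsilon^2mn}(1-\varepsilon^2)^{mn}\le\delta$. □

*Proof of Theorem 1.* If (1) holds and $K(\vec h)\le K(\vec M([z]))$, then $\vec h$ satisfies (2). Apply Theorem 2. □

This completes the proof. Condition (1) even implies (2) with $\delta/2$ in place of $\delta$. Thus, if (1) holds on a typical set of samples of probability at least $1-\delta/2$, the conclusion of Theorem 1 holds outright with probability at least $1-\delta$.

### 3.3. Bounds for Estimation

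Juba goes on to replace $K$ by the output length $C$ of a lossless compressor, and to allow a choice among clusters of tasks. The first step is immediate here. A decompressor is a decoder for which $K\le C$, so Theorem 2 holds as written with $C$ in place of $K$.

The second step is another union bound, which also lets the accuracy depend on the data. For a set $s$ of tasks, let $\mathrm{er}_s$ and $\hat{\mathrm{er}}_s$ denote the errors averaged over $s$.

**Corollary 1.** *For any decoder, with probability at least $1-\delta$, every set $s$ of $k\ge1$ tasks and every $\vec h\in\mathcal H^k$ satisfy*

$$
\mathrm{er}_s(\vec h)\le\hat{\mathrm{er}}_s(\vec h)+
\sqrt{\frac{\ln2}{mk}\Big(\lg\tfrac2\delta+2K(\vec h)+k\lg\tfrac{2en}k\Big)}.
$$

*Proof.* Fix $s$ and $\vec h$, and call the square root $\varepsilon$. Failure is impossible if $\varepsilon\ge1$. Otherwise, Lemma 1 applied to the tasks in $s$ bounds its probability by

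$$
e^{-\varepsilon^2mk}=\tfrac\delta2\,4^{-K(\vec h)}\,(2en/k)^{-k}.
$$

Now sum over $\vec h$ and $s$, using $\sum_{\vec h}4^{-K(\vec h)}\le\sum_{t\ge0}2^t4^{-t}=2$ and $\binom nk\le(en/k)^k$. The total is at most $\delta\sum_{k\ge1}2^{-k}=\delta$. □

## 4. Discussion

Two things make the proof short. The first is shared with the known Occam argument. Although $K(\vec M([z]))$ is random, condition (1) places it below a number fixed in advance, so its distribution never matters. This removes the entropy estimates and the Coding Theorem. It also removes the need for many tasks, computable distributions, or deterministic learners. Finiteness of $Z$ can be replaced by measurability of the losses.

The second is Lemma 1, which is where we simplify the known argument. With the tail bound written out, the earlier routes compare with ours as follows.

- Hoeffding's proof passes to an exponential moment and bounds it by convexity. It then differentiates the logarithm of that bound twice, applies Taylor's theorem, and optimizes a parameter.
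- Its lighter variants, including the betting proof, use $e^t\le1+t+t^2$ or $\ln(1+t)\ge t-t^2$. One must prove this estimate on a suitable interval and then choose a parameter that keeps $t$ in the interval.
- Lemma 1 uses no exponential, logarithm, or Taylor estimate. Its quadratic term comes from the identity $(1+u)(1-u)=1-u^2$, and one application of AM–GM handles the observed losses and the unequal task means together.

The ingredients have precedents. The product $W$ is a likelihood ratio, as in the encoding proof of Chernoff's bound (Mulzer, 2018, Section 3.4). Hoeffding (1963) already used AM–GM to pool unequal means. Pairing $1+\varepsilon$ with $1-\varepsilon$ is familiar from the folklore bound on the error of a majority vote. We have not seen them combined as in Lemma 1, although so elementary an argument may have been noticed before.

What we offer is the proof, and we do not claim the bounds as new. Hoeffding's inequality gives $e^{-2\varepsilon^2mn}$ where we use $e^{-\varepsilon^2mn}$, so the simpler argument costs a factor of two in sample size. Its leading constant is still 32 times smaller than Juba's theorem requires.
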